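# Analysis of the singular sets of s-semismooth mappings on separable Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a separable Hilbert space, we determine the sets on which a mapping that is s-semismooth throughout an open domain can fail to be Fréchet differentiable. They are exactly the $F_\sigma$ sets that can be covered by countably many graphs of Lipschitz s-semismooth functions over closed hyperplanes. The same description holds for singularities of every finite codimension. The proof rests on a criterion for a mapping between Hilbert spaces to have a slanting function in an open set, which settles a question of Yang, Chang and Chen. The results apply to strongly regular complementarity problems with s-semismooth data over the infinite-dimensional second-order cone.

*Keywords:* Hilbert space; slanting function; s-semismoothness; singular set; second-order cone

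## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and $e\in\mathcal H$ a unit vector. Writing $x=x'+\lambda e$ with $x'\perp e$, the second-order cone in $\mathcal H$ is $\mathbb K=\{x\mid\lambda\ge\|x'\|\}$. A function $f:\mathbb R\to\mathbb R$ induces the mapping
$$f^{\mathcal H}(x)=\sum_{i=1}^2 f\big(\lambda+(-1)^i\|x'\|\big)\,\frac12\Big(e+(-1)^i\frac{x'}{\|x'\|}\Big),$$
with $f^{\mathcal H}(\lambda e)=f(\lambda)e$. Yang, Chang and Chen [1] studied which properties pass from $f$ to $f^{\mathcal H}$, with a view to complementarity problems of the form
$$x\in\mathbb K,\qquad T(x)-q\in\mathbb K,\qquad\langle x,T(x)-q\rangle=0.\tag{1}$$

Since Rademacher's theorem is not available in $\mathcal H$, they work with s-semismoothness. This notion is defined through the slanting functions (Newton derivatives) of Chen, Nashed and Qi [2], and it does not ask for any point of differentiability. Nevertheless, by [1, Proposition 4.2], $f^{\mathcal H}$ fails to be Fréchet differentiable only on the hypersurfaces $\lambda=c\pm\|x'\|$, where $c$ is a point of nondifferentiability of $f$. Each of them is itself the graph of an s-semismooth function. This suggests the following question.

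*Is this picture special to $\mathbb K$? Which sets are the nondifferentiability sets of s-semismooth mappings?*

To answer it, we must be able to recognize when a slanting function exists. At a single point, this happens exactly when the mapping is Lipschitz at that point [2]. Newton's method needs one slanting function for a whole open set [3,4]. It is observed in [1, Section 5] that this forces local Lipschitz continuity, and the converse is left open there.

The earlier results known to us bound the size of the singular set without identifying it. Real semismooth functions on separable Banach spaces are strictly Hadamard differentiable off a Haar null set [5]. In finite dimensions, mappings with a Newton derivative in an open set are strictly differentiable almost everywhere [6]. For directionally differentiable Lipschitz mappings on separable spaces, Gâteaux differentiability holds off a σ-directionally porous set [7], and coverings by Lipschitz surfaces for real functions are given in [8]. An exact description is known for convex functions. Zajíček [9] showed that the relevant surfaces are graphs of differences of convex functions, and Pavlica [10] characterized the singular sets in $\mathbb R^n$.

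In this paper we give an exact description for s-semismooth mappings. Our main result, Proposition 5.1, concerns mappings that are s-semismooth in an open subset of a separable Hilbert space. Their nondifferentiability sets are precisely the $F_\sigma$ sets covered by countably many Lipschitz s-semismooth hypersurfaces, and likewise in each finite codimension. To our knowledge, this is new even for semismooth functions on $\mathbb R^2$.

On the way, Section 3 shows that a mapping between Hilbert spaces has a slanting function in an open set if and only if it is locally Lipschitz and satisfies an estimate along rays at each point. Section 4 treats mappings that only have a slanting function. For these we prove upper bounds on the singular set, which sharpen the null set in [6] to countably many Lipschitz hypersurfaces, and we show by an example that the main result does not extend to them.

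## 2. Preliminaries

Throughout, $X$ and $Y$ are real Hilbert spaces, $D\subseteq X$ is open, and $B(x,r)$ is a closed ball. Unless qualified, "differentiable" means Fréchet differentiable. For $F:D\to Y$, we write
$$F_{x,s}(h)=\frac{F(x+sh)-F(x)}{s},\qquad \delta^+F(x;h)=\lim_{s\to0^+}F_{x,s}(h),\qquad |G|_R=\sup_{\|h\|\le R}\|G(h)\|.$$
The mapping $F$ is *B-differentiable* at $x$ if $\delta^+F(x;\cdot)$ exists and $F(x+h)-F(x)-\delta^+F(x;h)=o(\|h\|)$. Equivalently, $F_{x,s}$ converges in $|\cdot|_1$ as $s\to0^+$.

We use two standard facts. First, if $\limsup_{z\to y}\|F(z)-F(y)\|/\|z-y\|\le M$ at each point $y$ of a convex open set, then $F$ is $M$-Lipschitz on that set. Second, a Lipschitz mapping from an open subset of $\mathbb R^n$ into $Y$ is differentiable almost everywhere, and for $n=1$ it is the integral of its derivative [11, Chapters 5 and 6].

**Definition 2.1** ([1,2]).

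(a) A locally bounded mapping $F^\circ:D\to L(X,Y)$ is a *slanting function for $F$ in $D$* if, at every $x\in D$,
$$F(x+h)-F(x)-F^\circ(x+h)h=o(\|h\|).\tag{2}$$
The set of limits of sequences $F^\circ(y_n)$ with $y_n\to y$ is denoted by $\partial_SF(y)$.

(b) $F$ is *s-semismooth at $x$* if it has a slanting function in a neighborhood of $x$ such that

- (b1) $\lim_{t\to0^+}F^\circ(x+th)h$ exists for all $h$ and differs from $F^\circ(x+h)h$ by $o(\|h\|)$;
- (b2) $F^\circ(x+h)h-Mh=o(\|h\|)$, uniformly for $M\in\partial_SF(x+h)$.

It is *s-semismooth in $D$* if this holds at every point of $D$.

**Definition 2.2.** Let $F$ be Lipschitz near $x$. We say that $F$ satisfies **(R)** at $x$ if
$$F(x+h)-F(x)-\delta^+F(x+h;h)=o(\|h\|)$$
as $h\to0$ through those $h$ for which $\delta^+F(x+h;h)$ exists. If $F$ is also B-differentiable at $x$, we say that it satisfies **(S)** at $x$.

Condition (R) is condition (34) of [1], imposed wherever the one derivative occurring in it exists. Related conditions appear in [12] and [13, Chapter 6]. We need it in a form that involves no derivatives.

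**Lemma 2.1.** *Let $F$ be Lipschitz near $x$. The following are equivalent.*

(a) *$F$ satisfies (R) at $x$.*

(b) *For each $\varepsilon>0$ there is $r>0$ such that $|F_{x,s}-F_{x,t}|_1\le\varepsilon|\log(s/t)|$ for $s,t\in(0,r]$.*

(c) *For each $\varepsilon>0$ there is $r>0$ such that, for $\|y-x\|\le r$ and $|t|<1$,*
$$\|F(y+t(y-x))-F(y)-t(F(y)-F(x))\|\le\varepsilon|t|\,\|y-x\|.\tag{3}$$

**Proof.** (a)⇒(b). Let $\|h\|\le1$ and $g(s)=F(x+sh)-F(x)$. Wherever $g'(s)$ exists, $sg'(s)=\delta^+F(x+sh;sh)$. Thus, for some $r$ independent of $h$ and almost every $s\le r$,
$$\|(g(s)/s)'\|=\|sg'(s)-g(s)\|/s^2\le\varepsilon/s.$$
Integration gives (b).

(b)⇒(c). Let $\sigma=\|y-x\|\in(0,r/2]$. Evaluate $F_{x,(1+t)\sigma}-F_{x,\sigma}$ at $(y-x)/\sigma$ and multiply by $(1+t)\sigma$. This bounds the left side of (3) by $\varepsilon\sigma(1+t)|\log(1+t)|\le2\varepsilon|t|\sigma$.

(c)⇒(a). Divide (3) by $t$ and let $t\to0^+$. □

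Thus (S) says that the curve $s\mapsto F_{x,s}$ converges, and that its speed with respect to $\log s$ tends to zero. Both properties pass to any curve with dominated increments.

**Lemma 2.2.** *Suppose that $F^i$ satisfies (S) at $x_i$ for $i=1,\dots,m$, and that $G$ is Lipschitz near $y$. If there are $C,R>0$ such that*
$$|G_{y,s}-G_{y,t}|_1\le C\sum_i|F^i_{x_i,s}-F^i_{x_i,t}|_R$$
*for all small $s,t>0$, then $G$ satisfies (S) at $y$.*

**Proof.** We have $|F_{x,s}-F_{x,t}|_R=R\,|F_{x,Rs}-F_{x,Rt}|_1$. Hence Lemma 2.1(b) gives (R), and the Cauchy criterion gives B-differentiability. □

**Lemma 2.3.** *The following hold.*

(a) *A $C^1$ mapping satisfies (S) everywhere. A positively homogeneous Lipschitz mapping satisfies (S) at $0$.*

(b) *Condition (S) is preserved by linear combinations, pairs and compositions.*

(c) *If $F$ is a bi-Lipschitz homeomorphism between neighborhoods of $x$ and $F(x)$ and satisfies (S) at $x$, then $F^{-1}$ satisfies (S) at $F(x)$.*

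(d) *Let $F^j:X\to Y$ satisfy (S) at $x$, with $F^j(0)=0$ and $\sum_j\operatorname{Lip}F^j<\infty$. Then $\sum_jF^j$ satisfies (S) at $x$, and its directional derivatives can be computed termwise.*

**Proof.** (a) This follows from the definitions.

(b) Apply Lemma 2.2. For compositions, let $L$ be a common local Lipschitz constant and $y=F(x)$. Since $(G\circ F)_{x,s}=G_{y,s}\circ F_{x,s}$,
$$|(G\circ F)_{x,s}-(G\circ F)_{x,t}|_1\le|G_{y,s}-G_{y,t}|_L+L|F_{x,s}-F_{x,t}|_1.$$

(c) Let $G=F^{-1}$ be $L$-Lipschitz near $y=F(x)$. For $\|u\|\le1$, put $h=G_{y,s}(u)$. Then $\|h\|\le L$, $u=F_{x,s}(h)$ and $h=G_{y,t}(F_{x,t}(h))$. Hence $\|G_{y,s}(u)-G_{y,t}(u)\|\le L|F_{x,t}-F_{x,s}|_L$, and Lemma 2.2 applies.

(d) An $L$-Lipschitz mapping $G$ satisfies $|G_{x,s}|_1\le L$. The computation in Lemma 2.1 also gives $|G_{x,s}-G_{x,t}|_1\le2L|\log(s/t)|$. Apply these bounds to the tails of the series, and (b) to the partial sums. □

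**Definition 2.3.** Let $V\subseteq X$ be a subspace of finite dimension $k\ge1$ and $W=V^\perp$. For a Lipschitz mapping $\psi:W\to V$, the set $\{w+\psi(w)\mid w\in W\}$ is a *Lipschitz surface of codimension $k$*. It is an *s-semismooth surface* if, in addition, $\psi$ is s-semismooth in $W$. For $k=1$ we speak of *hypersurfaces*.

We write $z=z_W+z_V$ for the corresponding decomposition of $z\in X$. When $X$ is separable, we fix a countable dense set $X_0$ and let $\mathcal V_k$ be the countable family of $k$-dimensional subspaces spanned by vectors of $X_0$. Every closed subspace of codimension at least $k$ meets some $V\in\mathcal V_k$ only in $0$. To see this, approximate $k$ orthonormal vectors in its orthogonal complement.

## 3. Existence of slanting functions

This section removes the slanting function from Definition 2.1. No separability is needed. The use of finite-dimensional restrictions follows the construction of generalized Jacobians by Páles and Zeidan [14].

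**Proposition 3.1.** *A mapping $F:D\to Y$ has a slanting function in $D$ if and only if it is locally Lipschitz and satisfies (R) at every point of $D$.*

**Proof.** (⇒) By (2) and the first standard fact, $F$ is $M$-Lipschitz on each open ball on which $\|F^\circ\|\le M$. Given $x$ and $\varepsilon$, choose $r$ such that
$$\|F(z)-F(x)-F^\circ(z)(z-x)\|\le\varepsilon\|z-x\|\qquad(\|z-x\|<r).\tag{4}$$
Let $y=x+h$ with $\|h\|<r$, and suppose that $\delta^+F(y;h)$ exists. By (2) at the point $y$, we have $F^\circ(y+th)h\to\delta^+F(y;h)$ as $t\to0^+$. Taking $z=y+th$ in (4) gives $\|F(y)-F(x)-\delta^+F(y;h)\|\le\varepsilon\|h\|$.

(⇐) Consider the pairs $(Z,\eta)$, where $Z\subseteq X$ is a nonzero finite-dimensional subspace and $\eta>0$. Direct them by increasing $Z$ and decreasing $\eta$, and fix an ultrafilter containing all tails.

For $y\in D$ and small $\eta$, the mapping $u\mapsto F(y+u)$ is differentiable almost everywhere on the $\eta$-ball of $Z$. Let $M_{Z,\eta}(y)\in L(Z,Y)$ be the mean of its derivative over that ball. Define $F^\circ(y)v$ as the weak limit of $M_{Z,\eta}(y)v$ along the ultrafilter. Then $F^\circ(y)$ is linear, and its norm is at most any Lipschitz constant of $F$ near $y$.

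Fix $x$ and $\varepsilon$. Choose $r$ such that $F$ is $L$-Lipschitz on $B(x,r)$ and the remainder in (R) is at most $\varepsilon\|h\|$ for $\|h\|\le r$. Let $\|y-x\|<r$, let $Z$ contain $y-x$, and let $\eta$ be small. If $M$ is the derivative of $u\mapsto F(y+u)$ at a point $u$ of the $\eta$-ball of $Z$, then $z=y+u$ satisfies $z-x\in Z$. Hence $M(z-x)=\delta^+F(z;z-x)$, and
$$\|F(y)-F(x)-M(y-x)\|\le\varepsilon\|y-x\|+(\varepsilon+2L)\eta.$$
Averaging over $u$ and passing to the weak limit gives $\|F(y)-F(x)-F^\circ(y)(y-x)\|\le\varepsilon\|y-x\|$. □

**Proposition 3.2.** *Let $F:D\to Y$.*

(a) *$F$ is s-semismooth at $x$ if and only if it is B-differentiable at $x$, Lipschitz near $x$, and satisfies (R) at every point near $x$.*

(b) *$F$ is s-semismooth in $D$ if and only if it satisfies (S) at every point of $D$.*

**Proof.** Let $F^\circ$ be any slanting function near $x$. By (2),
$$F^\circ(x+th)h-F_{x,t}(h)\to0\quad(t\to0^+),\qquad F^\circ(x+h)h=F(x+h)-F(x)+o(\|h\|).$$
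So (b1) is equivalent to B-differentiability at $x$.

Passing to the limit $z\to x+h$ in (4) shows that $\|F(x+h)-F(x)-Mh\|\le\varepsilon\|h\|$ for $\|h\|<r$ and $M\in\partial_SF(x+h)$. So (b2) always holds. Part (a) now follows from Proposition 3.1, and (b) follows from (a). □

**Remark 3.1.** In Euclidean spaces, $F$ is s-semismooth in $D$ if and only if it is semismooth in the sense of Qi and Sun [12] at every point of $D$. Indeed, the estimate (R) passes from Jacobians to their limits and convex combinations. Conversely, any selection of the Clarke Jacobian of such a semismooth mapping is a slanting function, and directional differentiability implies B-differentiability for locally Lipschitz mappings on $\mathbb R^n$.

## 4. Differential properties of slantly differentiable mappings

In this section we assume only that $F$ has a slanting function $F^\circ$ in $D$, and we show that $F^\circ$ is the derivative of $F$ at most points.

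A set $A$ is *porous at $y$* if $\limsup_{h\to0}\operatorname{dist}(y+h,A)/\|h\|>0$. A *σ-porous* set is a countable union of sets that are porous at each of their points. Such a set is of first category. The porosity argument below is of the kind used in [15].

For $y\in D$, define the continuous seminorm
$$p_y(v)=\limsup_{z\to y,\ t\to0}\Big\|\frac{F(z+tv)-F(z)}{t}-F^\circ(y)v\Big\|.$$
Thus $p_y=0$ means that $F$ is strictly Gâteaux differentiable at $y$ with derivative $F^\circ(y)$. In finite dimensions this is strict differentiability.

**Proposition 4.1.** *Let $F^\circ$ be a slanting function for $F$ in $D$.*

(a) *Outside a σ-porous set, $F$ is differentiable and $F'=F^\circ$.*

(b) *If $X$ is separable and $k\ge1$, then $\{y\in D\mid\operatorname{codim}\ker p_y\ge k\}$ is covered by countably many Lipschitz surfaces of codimension $k$. In particular, $p_y=0$ outside countably many Lipschitz hypersurfaces.*

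**Proof.** (a) Let $A_{m,n}$ be the set of $x$ for which (4) holds with $\varepsilon=1/m$ and $r=1/n$. For each $m$, these sets cover $D$. Remove from $D$ the points of each $A_{m,n}$ at which $A_{m,n}$ is porous. The removed set is σ-porous.

Let $y$ be a remaining point. Given $m$, choose $n$ with $y\in A_{m,n}$. As $h\to0$, there are points $x=y+h+o(\|h\|)$ in $A_{m,n}$. Applying (4) at $x$ with $z=y$, and using Lipschitz continuity, we get
$$\|F(y+h)-F(y)-F^\circ(y)h\|\le\|h\|/m+o(\|h\|).$$
Since $m$ is arbitrary, $F'(y)=F^\circ(y)$.

(b) We may assume that $D$ is an open ball on which $\|F^\circ\|\le M$, so that $p_y(v)\le2M\|v\|$. Fix $x$, and apply (3) at points $z$ tending to $y$. Replacing the direction $z-x$ by $y-x$ changes the difference quotient by at most $M\|z-y\|$. Together with (2), this gives
$$p_y(y-x)=o(\|y-x\|)\qquad(y\to x).\tag{5}$$

The set in (b) is a countable union of sets
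$$E=\{y\mid p_y(v)\ge2\varepsilon\|v\|\ \text{ for all }v\in V\},$$
with $V\in\mathcal V_k$ and rational $\varepsilon>0$. By (5), each $x\in E$ has an integer $n$ such that $p_y(y-x)\le\varepsilon\|y-x\|$ for $\|y-x\|\le1/n$. Split $E$ into countably many pieces, each having a common $n$ and diameter at most $1/n$.

If $x,y$ lie in the same piece and $y-x=v+w$ with $v\in V$ and $w\perp V$, then
$$2\varepsilon\|v\|-2M\|w\|\le p_y(y-x)\le\varepsilon(\|v\|+\|w\|).$$
Thus $\|v\|\le(1+2M/\varepsilon)\|w\|$. The piece is therefore the graph of a Lipschitz mapping on a subset of $V^\perp$, which we extend coordinatewise. □

**Example 4.1.** Lipschitz continuity does not imply the existence of a slanting function in any open set. Let $F(x)=x^+$ on $\ell^2$. For $h=2(|x_n|+1/n)e_n$, we have
$$\|F(x+h)+F(x-h)-2F(x)\|\ge\|h\|/2.$$
So $F$ is nowhere differentiable, and by Proposition 4.1(a) it has no slanting function in any nonempty open set. The failure of the natural candidate for the positive part on $L^p$ is well known [3], whereas Proposition 4.1 excludes all candidates.

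**Example 4.2.** The σ-porous set in Proposition 4.1(a) cannot be replaced by countably many Lipschitz hypersurfaces.

Choose intervals $I_n=[a_n,b_n]\subset(0,1]$ with $b_{n+1}<a_n$ and $b_n\to0$. Take them long enough on the logarithmic scale to support smooth functions $\chi_n:\mathbb R\to[0,1]$ with $|t\chi_n'(t)|\le1/n$ and $\chi_n(t_n)=1$ for some $t_n\in I_n$. Put
$$K=\{x\in\ell^2\mid |x_n|\le a_n/n\ \text{for all }n\},\qquad d=\operatorname{dist}(\cdot,K),\qquad F(y)=\sum_n\chi_n(d(y))\,y_n.$$
The set $K$ is compact and convex, so $d$ and $F$ are $C^1$ outside $K$. Let $F^\circ=F'$ there, and $F^\circ=0$ on $K$.

Let $x\in K$ and $y=x+h$. If $d(y)$ lies in no $I_n$, then $F(y)=0$ and $F^\circ(y)=0$. If $d(y)\in I_n$, then $|y_n|\le2d(y)$ and $|x_n|\le\|h\|/n$, whence
$$\|\nabla F(y)-\chi_n(d(y))e_n\|\le2/n,\qquad|F(y)-\chi_n(d(y))h_n|\le\|h\|/n.$$
Since $n\to\infty$ as $h\to0$, the mapping $F^\circ$ is a slanting function in $\ell^2$.

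The second estimate also shows that all directional derivatives of $F$ vanish at $x$. On the other hand, let $y$ be obtained by changing the $n$th coordinate of $x$ to $a_n/n+t_n$. Then $F(y)\ge t_n$ and $\|y-x\|\le3t_n$. So $F$ is differentiable at no point of $K$.

If countably many Lipschitz hypersurfaces covered $K$, Baire's theorem would place a nonempty relatively open subset of $K$ in one of them. This is impossible, since such a subset contains segments in every finitely supported direction, and these directions are dense.

## 5. Singular sets of s-semismooth mappings

We now turn to the main result. From here on, $X$ is separable. For a positively homogeneous Lipschitz mapping $H:X\to Y$, put
$$\mathcal L(H)=\{v\in X\mid H(u+v)=H(u)+H(v)\ \text{ for all }u\in X\}.$$
This is a closed additive subgroup that is invariant under positive scaling, hence a closed subspace. For $F$ s-semismooth in $D$, we define
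$$S_k(F)=\{x\in D\mid\operatorname{codim}\mathcal L(\delta^+F(x;\cdot))\ge k\}.$$
Since $F$ is B-differentiable, $S_1(F)$ is exactly the set on which $F$ is not differentiable.

We need two lemmas. The first says that a homogeneous mapping is homogeneous about a second point only when that point lies in $\mathcal L(H)$.

**Lemma 5.1.** *We have $v\in\mathcal L(H)$ if and only if $H(v+2u)-2H(v+u)+H(v)=0$ for all $u\in X$.*

**Proof.** (⇒) The expression equals $H(2u)-2H(u)=0$.

(⇐) Iteration gives $H(v+u)-H(v)=2^{-j}\big(H(v+2^ju)-H(v)\big)$. The right side tends to $H(u)$ as $j\to\infty$. □

The second lemma smooths a function away from a closed set without destroying (S) on that set. It combines the Lasry–Lions regularization [16] with the usual gluing for fine approximation of Lipschitz functions, as in [17].

**Lemma 5.2.** *Let $A\subseteq X$ be nonempty and closed, and let $d=\operatorname{dist}(\cdot,A)$. Suppose that $\phi:X\to\mathbb R$ is Lipschitz and satisfies (S) at every point of $A$. Then there is a Lipschitz function $\psi$ that is s-semismooth in $X$, is $C^1$ outside $A$, and satisfies $|\psi-\phi|\le d^2$.*

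**Proof.** Let $L>0$ be a Lipschitz constant of $\phi$. For $\lambda>0$, put
$$\phi^\lambda(z)=\sup_u\inf_v\Big\{\phi(z+u+v)+\frac{\|v\|^2}{2\lambda}-\frac{\|u\|^2}{\lambda}\Big\}.$$
Comparison with $v=0$ and $u=0$ shows that we may restrict to $\|v\|\le2L\lambda$ and $\|u\|\le L\lambda$. Consequently $\phi^\lambda$ is $L$-Lipschitz, $|\phi^\lambda-\phi|\le2L^2\lambda$, and for all $b\in X$ and $\gamma\in\mathbb R$,
$$|\phi^\lambda(z+b)-\phi^\lambda(z)-\gamma|\le\sup_{\|w-z\|\le3L\lambda}|\phi(w+b)-\phi(w)-\gamma|.\tag{6}$$
By [16], $\phi^\lambda$ is $C^1$ when $\phi$ is bounded. Since the formula is local, truncating $\phi$ gives the same conclusion in general.

Cover $X\setminus A$ by countably many open balls $U_j$ with centers $z_j$ and radii $r_j=d(z_j)/3$. Take smooth Lipschitz functions $\chi_j:X\to[0,1]$ that equal $1$ on $U_j$ and vanish outside $B(z_j,2r_j)$. Then $\theta_j=\chi_j\prod_{i<j}(1-\chi_i)$ defines a locally finite partition of unity on $X\setminus A$ consisting of smooth Lipschitz functions. With $d_j=\min\{1,r_j\}$, we have $d\ge d_j$ on the support of $\theta_j$. Choose $\lambda_j>0$ such that
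$$3L\lambda_j\le d_j^2,\qquad2L^2\lambda_j(1+\operatorname{Lip}\theta_j)\le2^{-j}d_j^2.$$
Define $\psi=\phi$ on $A$ and $\psi=\sum_j\theta_j\phi^{\lambda_j}$ outside $A$. Then $|\psi-\phi|\le d^2$. Outside $A$, the function $\psi$ is $C^1$, and $\sum_j\nabla\theta_j=0$ gives
$$\Big\|\nabla\psi-\sum_j\theta_j\nabla\phi^{\lambda_j}\Big\|=\Big\|\sum_j(\phi^{\lambda_j}-\phi)\nabla\theta_j\Big\|\le\min\{1,d^2\}.\tag{7}$$
By the first standard fact, $\psi$ is $(L+1)$-Lipschitz. At points of $A$, it is B-differentiable with the same directional derivatives as $\phi$.

By Lemma 2.3(a) and Proposition 3.2(b), it remains to verify (R) for $\psi$ at $x\in A$. Fix $\varepsilon>0$ and let $y=x+h$ with $h$ small.

*Case (i): $y\in A$.* The remainder in (R) is the same for $\psi$ as for $\phi$.

*Case (ii): $y\notin A$.* If $\theta_j(y)\ne0$, then $3L\lambda_j\le d(y)^2\le\|h\|^2$. For $\|w-y\|\le\|h\|^2$ and $0<t<1$, inequality (3) at the point $w$ gives
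$$|\phi(w+th)-\phi(w)-t(\phi(y)-\phi(x))|\le t\big(\varepsilon\|h\|+(\varepsilon+2L)\|h\|^2\big).$$
Apply (6) with $z=y$ and $b=th$, divide by $t$, and let $t\to0^+$. We obtain
$$|\langle\nabla\phi^{\lambda_j}(y),h\rangle-(\phi(y)-\phi(x))|\le\varepsilon\|h\|+(\varepsilon+2L)\|h\|^2.$$
Together with (7) and $|\psi(y)-\phi(y)|\le\|h\|^2$, this yields
$$|\langle\nabla\psi(y),h\rangle-(\psi(y)-\psi(x))|\le\varepsilon\|h\|+O(\|h\|^2).\qquad\square$$

In the convex case, Zajíček [9] recovers the surfaces from tilted partial minima of the function itself. We use that device too, but apply it to an auxiliary function $\Theta$ that measures how far $F$ is from being homogeneous about a given point.

**Proposition 5.1.** *Let $X$ be a separable Hilbert space, let $k$ be an integer with $1\le k\le\dim X$, and let $E\subseteq X$. The following are equivalent.*

(a) *$E=S_k(F)$ for some mapping $F$ that is s-semismooth in an open subset of $X$ and takes values in a Hilbert space.*

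(b) *$E$ is an $F_\sigma$ set that can be covered by countably many s-semismooth surfaces of codimension $k$.*

(c) *$E=S_1(F)=S_k(F)$ for some Lipschitz function $F:X\to\mathbb R$ that is s-semismooth in $X$.*

**Proof.** The implication (c)⇒(a) is immediate.

(a)⇒(b). Cover the domain by countably many open balls $U$ such that $F$ is defined and Lipschitz on $\overline U$. It suffices to treat $S_k(F)\cap U$. After composing with the projection onto $\overline U$, we may assume that $F$ is $L$-Lipschitz on $X$ and satisfies (S) at every point of $U$. Put
$$\Delta_z(u)=\|F(z+2u)-2F(z+u)+F(z)\|.$$
For each $u$, this is a $4L$-Lipschitz function of $z$.

*Step 1: decomposition into closed sets.* Take $V\in\mathcal V_k$, positive rationals $c,R,r$, and $a\in X_0$. Put $\varepsilon=c/(4R)$ and $\rho=r/(4R)$, and require that $B(a,\rho)\subset U$. Let $A$ be the set of $y\in B(a,\rho)$ such that
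$$\Delta_y(u)\le\varepsilon\|u\|\qquad(\|u\|\le r),\tag{8}$$
$$\sup_{\|u\|\le R\|v\|}\Delta_{y+v}(u)\ge c\|v\|\qquad(v\in V,\ \|v\|\le4\rho).\tag{9}$$
There are countably many such sets, and each is closed. We claim that their union is $S_k(F)\cap U$.

Let $y\in U$ and $H=\delta^+F(y;\cdot)$. By B-differentiability, as $s\to0^+$,
$$s^{-1}\Delta_{y+sv}(su)\to\Delta^H_v(u):=\|H(v+2u)-2H(v+u)+H(v)\|\tag{10}$$
uniformly for $u,v$ in bounded sets. If $y\in A$, then (9), (10) and Lemma 5.1 give $V\cap\mathcal L(H)=\{0\}$. So $y\in S_k(F)$.

Conversely, let $y\in S_k(F)\cap U$, and choose $V\in\mathcal V_k$ with $V\cap\mathcal L(H)=\{0\}$. By Lemma 5.1 and compactness of the unit sphere of $V$, there are rationals $c,R>0$ such that $\sup_{\|u\|\le R}\Delta_v^H(u)\ge2c$ for all unit vectors $v\in V$. Also $\Delta^H_0=0$. By (10), both (8) and (9) hold for all small $r$. Taking $r$ small and $a$ close to $y$ proves the claim.

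In particular, $S_k(F)$ is an $F_\sigma$ set. We now fix one nonempty $A$ and construct a surface containing it.

*Step 2: the function $\Theta$.* Define
$$\Theta(z)=\sup_{\|u\|\le r}\big\{\Delta_z(u)-2\varepsilon\|u\|\big\}.$$
This function is nonnegative and $4L$-Lipschitz. Let $y\in A$. From (8) and (9),
$$\Theta(y)=0,\qquad\Theta(y+v)\ge\tfrac c2\|v\|\quad(v\in V,\ \|v\|\le4\rho).\tag{11}$$
Moreover, (8) gives
$$\Delta_z(u)-2\varepsilon\|u\|\le4L\|z-y\|-\varepsilon\|u\|\qquad(\|u\|\le r).$$
So only those $u$ with $\|u\|\le N\|z-y\|$ matter in the supremum, where $N=4L/\varepsilon$. For $\|h\|\le1$ and $sN\le r$, it follows that
$$\Theta_{y,s}(h)=\sup_{\|u\|\le N}\big\{\|F_{y,s}(h+2u)-2F_{y,s}(h+u)+F_{y,s}(h)\|-2\varepsilon\|u\|\big\}.$$
Therefore $|\Theta_{y,s}-\Theta_{y,t}|_1\le4|F_{y,s}-F_{y,t}|_{1+2N}$ for small $s,t$. By Lemma 2.2, $\Theta$ satisfies (S) at every point of $A$.

*Step 3: a Lipschitz graph through $A$.* Let $W=V^\perp$, let $e_1,\dots,e_k$ be an orthonormal basis of $V$, and put $Q=\{v\in V\mid\|v-a_V\|\le2\rho\}$. For $w\in W$, define
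$$\phi_i(w)=\min_{v\in Q}J_i(w,v),\qquad J_i(w,v)=\langle v,e_i\rangle+\frac4c\,\Theta(w+v).$$
Each $\phi_i$ is Lipschitz with constant $\Lambda=16L/c$.

Let $y\in A$. Then $Q$ contains the $\rho$-ball of $V$ about $y_V$ and lies in the $3\rho$-ball about $y_V$. By (11), for $w\in W$ and $v\in Q$,
$$J_i(w,v)\ge\langle y_V,e_i\rangle+\|v-y_V\|-\Lambda\|w-y_W\|,$$
$$J_i(w,y_V)\le\langle y_V,e_i\rangle+\Lambda\|w-y_W\|.$$
Hence $\phi_i(y_W)=\langle y_V,e_i\rangle$, and every minimizer for $w$ lies within $2\Lambda\|w-y_W\|$ of $y_V$. For $h\in W$ with $\|h\|\le1$ and $2\Lambda s\le\rho$, we conclude that
$$(\phi_i)_{y_W,s}(h)=\min_{v\in V,\ \|v\|\le2\Lambda}\Big\{\langle v,e_i\rangle+\frac4c\,\Theta_{y,s}(h+v)\Big\}.$$
Thus
$$|(\phi_i)_{y_W,s}-(\phi_i)_{y_W,t}|_1\le\frac4c\,|\Theta_{y,s}-\Theta_{y,t}|_{1+2\Lambda}$$
for small $s,t$. By Step 2 and Lemma 2.2, $\phi_i$ satisfies (S) at every point of $A_W=\{y_W\mid y\in A\}$.

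*Step 4: smoothing.* The set $A_W$ is closed, because $A$ is closed and bounded and $V$ is finite-dimensional. Lemma 5.2, applied in $W$, gives Lipschitz s-semismooth functions $\psi_i$ that agree with $\phi_i$ on $A_W$. The graph of $\sum_i\psi_ie_i$ is an s-semismooth surface of codimension $k$ containing $A$.

(b)⇒(c). If $E$ is empty, take $F=0$. Otherwise write $E=\bigcup_jE_j$, where $E_j$ is a nonempty closed subset of the graph of a Lipschitz s-semismooth mapping $\psi_j:W_j\to V_j$ with $\dim V_j=k$. Put
$$g_j(z)=\|z_{V_j}-\psi_j(z_{W_j})\|.$$
By Lemma 2.3, this Lipschitz function satisfies (S) everywhere. Let $f_j$ be obtained from $g_j$ by Lemma 5.2 with $A=E_j$, and let $H_j^x=\delta^+f_j(x;\cdot)$.

If $x\notin E_j$, then $H_j^x$ is linear. If $x\in E_j$, then $H_j^x=\delta^+g_j(x;\cdot)$. In that case $H_j^x\ge0$, and $H_j^x(v)=\|v\|$ for $v\in V_j$.

Choose $c_j>0$ with $\sum_jc_j\operatorname{Lip}f_j<\infty$, and put $F=\sum_jc_j(f_j-f_j(0))$. By Lemma 2.3(d) and Proposition 3.2(b), $F$ is Lipschitz and s-semismooth in $X$. Moreover, $H=\delta^+F(x;\cdot)$ equals $\sum_jc_jH_j^x$.

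If $x\notin E$, then $H$ is linear, so $x\notin S_1(F)$. If $x\in E_j$, then every term of $\sum_ic_i\big(H_i^x(v)+H_i^x(-v)\big)$ is nonnegative, and therefore
$$H(v)+H(-v)\ge2c_j\|v\|\qquad(v\in V_j).$$
Hence $V_j\cap\mathcal L(H)=\{0\}$ and $x\in S_k(F)$. We have shown that $S_1(F)\subseteq E\subseteq S_k(F)\subseteq S_1(F)$. □

**Remark 5.1.** Already in $\mathbb R^2$, the surfaces in (b) can be replaced neither by $C^1$ curves nor by arbitrary Lipschitz graphs. In both cases we use Baire's theorem: if countably many closed curves cover a continuous graph, then one of them contains an arc of it.

First, the graph of a Lipschitz convex function with a dense set of corners satisfies (b). No arc of it lies in a $C^1$ curve.

Second, take a Lipschitz function on $\mathbb R$ that is nondifferentiable on a dense $G_\delta$ set [18]. By Proposition 5.1 with $X=\mathbb R$, an s-semismooth curve has a tangent at all but countably many points. It therefore contains no arc of this graph, and the graph lies in no set $S_1(F)$.

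Finally, we return to problem (1). Let $\Pi$ be the projection onto $\mathbb K$, and let $\Phi=T\circ\Pi+I-\Pi$ be Robinson's normal map [19]. The solutions of (1) are the points $\Pi(z)$ with $\Phi(z)=q$. The following result assumes strong regularity, but makes no invertibility assumption on slanting functions. For finite-dimensional semismooth inverse function theorems, see [20].

**Proposition 5.2.** *Let $\mathcal H$ be separable and let $T:\mathcal H\to\mathcal H$ be s-semismooth in $\mathcal H$. Suppose that $\Phi$ maps an open set $U$ bijectively onto an open set $O$, with a locally Lipschitz inverse. Then the solution map $q\mapsto\Pi\big((\Phi|_U)^{-1}(q)\big)$ is s-semismooth in $O$, and it is differentiable outside countably many s-semismooth hypersurfaces.*

**Proof.** We have $\Pi=f^{\mathcal H}$ with $f(t)=\max\{0,t\}$. This mapping is Lipschitz and positively homogeneous, and it is linear near each point $\lambda e$ with $\lambda\ne0$. Near a point with $x'\ne0$, it is composed of $f$ and $C^1$ mappings. By Lemma 2.3(a),(b), it satisfies (S) everywhere.

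By Proposition 3.2(b) and Lemma 2.3(b),(c), so do $\Phi$, $(\Phi|_U)^{-1}$ and the solution map. The conclusion follows from Propositions 3.2(b) and 5.1. □

## References

[1] C.-Y. Yang, Y.-L. Chang, J.-S. Chen, Analysis of nonsmooth vector-valued functions associated with infinite-dimensional second-order cones, Nonlinear Analysis 74 (2011) 5766–5783.

[2] X. Chen, Z. Nashed, L. Qi, Smoothing methods and semismooth methods for nondifferentiable operator equations, SIAM Journal on Numerical Analysis 38 (2000) 1200–1216.

[3] M. Hintermüller, K. Ito, K. Kunisch, The primal-dual active set strategy as a semismooth Newton method, SIAM Journal on Optimization 13 (2002) 865–888.

[4] M. Ulbrich, Semismooth Newton methods for operator equations in function spaces, SIAM Journal on Optimization 13 (2002) 805–841.

[5] J.M. Borwein, W.B. Moors, Essentially smooth Lipschitz functions, Journal of Functional Analysis 149 (1997) 305–351.

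[6] H. Gfrerer, J.V. Outrata, On the role of semismoothness in nonsmooth numerical analysis: Theory, arXiv:2405.14637.

[7] D. Preiss, L. Zajíček, Directional derivatives of Lipschitz functions, Israel Journal of Mathematics 125 (2001) 1–27.

[8] L. Zajíček, Singular points of order $k$ of Clarke regular and arbitrary functions, Commentationes Mathematicae Universitatis Carolinae 53 (2012) 51–63.

[9] L. Zajíček, On the differentiation of convex functions in finite and infinite dimensional spaces, Czechoslovak Mathematical Journal 29 (1979) 340–348.

[10] D. Pavlica, On the points of non-differentiability of convex functions, Commentationes Mathematicae Universitatis Carolinae 45 (2004) 727–734.

[11] Y. Benyamini, J. Lindenstrauss, Geometric Nonlinear Functional Analysis, Vol. 1, American Mathematical Society, Providence, 2000.

[12] L. Qi, J. Sun, A nonsmooth version of Newton's method, Mathematical Programming 58 (1993) 353–367.

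[13] D. Klatte, B. Kummer, Nonsmooth Equations in Optimization, Kluwer, Dordrecht, 2002.

[14] Z. Páles, V. Zeidan, Generalized Jacobian for functions with infinite dimensional range and domain, Set-Valued Analysis 15 (2007) 331–375.

[15] J. Lindenstrauss, D. Preiss, On Fréchet differentiability of Lipschitz maps between Banach spaces, Annals of Mathematics 157 (2003) 257–288.

[16] J.-M. Lasry, P.-L. Lions, A remark on regularization in Hilbert spaces, Israel Journal of Mathematics 55 (1986) 257–266.

[17] M.-O. Czarnecki, L. Rifford, Approximation and regularization of Lipschitz functions: convergence of the gradients, Transactions of the American Mathematical Society 358 (2006) 4467–4520.

[18] Z. Zahorski, Sur l'ensemble des points de non-dérivabilité d'une fonction continue, Bulletin de la Société Mathématique de France 74 (1946) 147–178.

[19] S.M. Robinson, Normal maps induced by linear transformations, Mathematics of Operations Research 17 (1992) 691–714.

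[20] M.S. Gowda, Inverse and implicit function theorems for H-differentiable and semismooth functions, Optimization Methods and Software 19 (2004) 443–461.
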